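\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Sufficient Optimality Conditions for\\ Free-Time Multi-Burn Extremals with Regular Switchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Z.~Chen asserts that a normal bang-bang extremal of the free-time fuel-optimal problem, with regular Hamiltonian and regular switchings, is a strict strong-local optimum if it satisfies two no-fold conditions and a second-order condition on the target. In this paper the theorem is proved from one differential identity and the ordinary inverse function theorem. A competing trajectory is lifted to a family of extremals in two stages, so that the usual perturbation of the field of extremals is not needed. It is also shown that Chen's test determinant vanishes identically when the decreasing mass is a state variable, so that his hypotheses cannot be met in that model. The proof makes no use of this degeneracy. It covers a class of systems in which the hypotheses can be met, and also a corrected variable-mass test in which one column of the determinant is replaced. Finally, two examples are worked out by hand.
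\end{abstract}

\section*{Nomenclature}
\noindent\begin{tabular}{@{}lcl@{}}
$a$, $q$ &=& parameters of the initial state (column) and costate (row)\\
$h$, $H$, $H_1$ &=& Hamiltonian, its maximum over the controls, switching function\\
$J$ &=& cost\\
$S$, $V$ &=& action as a function of the parameters and of the final state\\
$x$, $p$ &=& state (column) and costate (row)\\
$\delta$ &=& test determinant\\
$\rho$, $\omega$ &=& throttle and thrust direction\\
$\tau$ &=& time along an extremal of the family\\
$\bar{(\cdot)}$, $(\cdot)^*$ &=& reference and competing quantities
\end{tabular}

\section{Introduction}

The Pontryagin Maximum Principle \cite{Pontryagin} supplies candidates for a fuel-optimal transfer, typically made of alternating burn and coast arcs. Deciding whether a candidate is a local minimum requires second-order information, both along the arcs and at the switchings between them.

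Noble and Sch\"attler \cite{NS} showed that a family of broken extremals yields optimality as long as it does not fold, either inside an arc or at a switching surface (see also \cite{SL}). Chen, Caillau and Chitour \cite{CCC} expressed this as a sign test on a determinant, for fixed time and fixed endpoints. Chen added a target manifold in \cite{Chen15} and a free final time in \cite{Chen}. Theorem~2 of \cite{Chen}, the main result of that paper, is our subject. More recently, Agrachev and Motta \cite{AM} treated general piecewise regular extremals with fixed endpoints and free or fixed time. Their theory also allows degenerate families that are not considered here.

The extremals issued from the initial point do not cover a neighbourhood of that point, and the existing proofs construct another field to get around this. In \cite{CCC}, to which \cite{Chen} refers along with \cite{AS}, the initial cotangent fibre is perturbed into a Lagrangian graph for which the no-fold conditions persist down to time zero. That proof goes on to compute the jumps of the Jacobi fields, to check that they are symplectic, to deduce that the Poincar\'e--Cartan form is exact, and to approximate the competitor by curves transverse to the switching surface. The method of \cite{ASZ,SZ} obtains the graph from a penalized, coercive second variation. In \cite{AM} a field with corners is built from the manifold of Lagrange multipliers and inverted by Clarke's theorem.

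The proof below needs none of these constructions. After a small fixed time, the competitor is lifted to the very family that appears in the hypotheses. Before that time, the costate parameter is frozen at a value read off from the competitor, and the initial point is allowed to move instead. The identity $dS=p\,dx+dq\,a$ handles both stages, because its last term vanishes on each. The ingredients are classical. The identity is that of Jacobi's complete integral \cite{Arnold}, and its case $a=0$ is the shadow price lemma of \cite{NS,SL}. The transversal crossing in Lemma~\ref{L:inv} comes from \cite{NS,CCC}. The comparison of costs is that of Weierstrass, and its reduction to a function of the final point is as in \cite{SZ}. Lifting through an unperturbed central family is familiar from the Gauss lemma of Riemannian geometry. What we have not found in earlier work is the two-stage lift.

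There is also a defect in the statement of \cite{Chen}. In the variable-mass model used there the test determinant is identically zero (Proposition~\ref{P:deg}), so the theorem as printed is vacuous. We therefore prove it, without using this fact, for a larger class of systems and with an integer parameter $j$. The value $j=0$ gives Chen's conditions, and $j=1$ gives a test suited to variable mass.

Sect.~\ref{S:problem} sets up the problem, and Sect.~\ref{S:proof} contains the theorem with its entire proof. Sect.~\ref{S:impl} treats the variable-mass model. The examples in Sect.~\ref{S:ex} show that the hypotheses can be satisfied.

\section{Optimal control problem}\label{S:problem}

\subsection{Dynamics}

On an open set $\mathcal X\subset\R^n$, consider
\begin{equation}\label{E:sys}
\dot x=f(x,u)=f_0(x)+\rho\,\big(g(x)+G(x)\omega\big),\qquad u=\rho\omega,\quad \rho\in[0,1],\quad \|\omega\|=1,
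\end{equation}
where the vector fields $f_0$, $g$ and the matrix $G$ are smooth. The model of \cite{Chen} is the case $n=7$, $x=(r,v,m)$,
\begin{equation}\label{E:orb}
\dot r=v,\qquad \dot v=-\frac{\mu r}{\|r\|^3}+\frac{u_{max}}{m}\rho\,\omega,\qquad \dot m=-\beta u_{max}\rho,
\end{equation}
on the set $r\times v\ne0$, $m>0$, with positive constants $\mu$, $u_{max}$, $\beta$. We omit the dry-mass bound on $m$, which only adds competitors. The constant-mass model of \cite{CCC}, with $x=(r,v)$, is another case of Eq.~(\ref{E:sys}).

\subsection{Fuel-optimal problem}

Let $\mathcal M=\{x\mid\phi(x)=0\}$, where $\phi:\mathcal X\to\R^s$ is of class $C^2$ and has rank $s\le n$ on $\mathcal M$. The problem is to minimize
\[
J=\int_0^{t_f}\rho\,dt
\]
over all $t_f>0$ and all measurable controls that take a given point $x_0$ to $\mathcal M$ in time $t_f$.

The normal Hamiltonian is $h(x,p,u)=pf(x,u)-\rho$. Its maximum over $u$ is
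\[
H=pf_0+\max(0,H_1),\qquad H_1=pg+\|pG\|-1 .
\]
A maximizing control has $\rho=1$ if $H_1>0$ (burn) and $\rho=0$ if $H_1<0$ (coast), while $\rho$ is arbitrary if $H_1=0$. Its direction is $\omega=(pG)^T/\|pG\|$ whenever $\rho>0$ and $pG\ne0$. By an \emph{extremal} we mean a solution of $\dot x=\partial h/\partial p$, $\dot p=-\partial h/\partial x$ with a maximizing control and with $H\equiv0$, as the free final time requires.

We fix a reference extremal $(\bar x,\bar p)$ on $[0,\bar t_f]$ that starts at $(x_0,\bar p_0)$, ends at $\bar x_f\in\mathcal M$, and satisfies the transversality condition
\begin{equation}\label{E:trans}
\bar p(\bar t_f)=\bar\nu\,\nabla\phi(\bar x_f)
\end{equation}
for a row vector $\bar\nu$. Its cost is denoted by $\bar J$.

\section{Sufficient optimality conditions for bang-bang extremals}\label{S:proof}

\begin{definition}\label{D:opt}
Extend $\bar x$ continuously beyond $\bar t_f$. A trajectory $x^*$ of Eq.~(\ref{E:sys}) on $[0,t_f]$, with control $u^*$, is \emph{$\varepsilon$-close} if $x^*(0)=x_0$, $|t_f-\bar t_f|<\varepsilon$ and $\|x^*(t)-\bar x(t)\|<\varepsilon$ on $[0,t_f]$. The reference is a \emph{strict strong-local optimum} if, for some $\varepsilon>0$, every other $\varepsilon$-close trajectory ending on $\mathcal M$ has cost $J>\bar J$.
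\end{definition}

\subsection{Parameterized family of extremals}

\begin{assumption}\label{A:1}
Along the reference, $H_1$ vanishes only at times $\bar t_1,\dots,\bar t_k$, with $0=\bar t_0<\bar t_1<\dots<\bar t_{k+1}=\bar t_f$. Moreover, $\bar pG(\bar x)\neq0$ on the closed burn arcs, and $w:=\dot{\bar x}(0)\ne0$.
\end{assumption}

\begin{assumption}\label{A:2}
Along the reference, $\dot H_1(\bar t_i)\neq0$ for $i=1,\dots,k$.
\end{assumption}

These ask no more than Assumptions 1 and 2 of \cite{Chen}. There the derivatives of $H$ along the arcs, and $\dot H_1$ at the switchings, must exist and be nonzero. Our Assumption~\ref{A:1} spells out what their existence means for Eq.~(\ref{E:orb}), and retains $\partial H/\partial p\ne0$ only at $t=0$.

Let $E$ be an $n\times(n-1)$ matrix whose columns are an orthonormal basis of $w^\perp$. For a small column $a$ and a small row $q$, each with $n-1$ entries, let $\tau\mapsto(x,p)(\tau,a,q)$ be the extremal with initial data
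\begin{equation}\label{E:init}
x=x_0+Ea,\qquad pE=\bar p_0E+q,\qquad H(x,p)=0 .
\end{equation}
These equations determine $p$ smoothly near $\bar p_0$, because $\partial H/\partial p=w$ at $(x_0,\bar p_0)$ and $[w,E]$ is invertible. Define the action
\[
S(\tau,a,q)=(\bar p_0E+q)\,a+\int_0^\tau\rho(t,a,q)\,dt ,
\]
where $\tau$ ranges over an open interval slightly larger than $[0,\bar t_f]$. By the two assumptions and the implicit function theorem, these extremals switch exactly at $k$ times $t_i(a,q)$, which are smooth in $(a,q)$. The hypersurfaces $\tau=t_i(a,q)$ cut the parameter domain into \emph{slabs}. The maps $x$, $p$, $S$ are continuous, and on each slab they are smooth up to the boundary.

\begin{lemma}\label{L:id}
Under Assumptions \ref{A:1} and \ref{A:2}, on every slab
\begin{equation}\label{E:id}
dS=p\,dx+dq\,a .
\end{equation}
\end{lemma}

\begin{proof}
Let $\alpha=dS-p\,dx$. Its $d\tau$-component is $\rho-p\dot x=-H=0$. If $\xi$ is an entry of $a$ or $q$, then
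\[
\partial_\tau(S_\xi-p\,x_\xi)=(p\dot x)_\xi-\dot p\,x_\xi-p\,\dot x_\xi=p_\xi\dot x-\dot p\,x_\xi=\partial_\xi\big[H(x,p)\big]=0 .
\]
So on each slab $\alpha$ is a one-form in the variables $(a,q)$ alone. Adjacent slabs give the same form, since their common boundary is a graph over $(a,q)$ on which $x$, $p$, $S$ agree. At $\tau=0$, Eq.~(\ref{E:init}) gives $\alpha=d[(\bar p_0E+q)a]-(\bar p_0E+q)\,da=dq\,a$.
\end{proof}

The test involves only half of the parameters. Fix $j\in\{0,\dots,n-1\}$ and let
\[
L=\{(a,q)\mid q_1=\dots=q_j=0,\ \ a_{j+1}=\dots=a_{n-1}=0\},
\]
with coordinates $z=(a_1,\dots,a_j,q_{j+1},\dots,q_{n-1})$. All we shall use is that $L$ has dimension $n-1$ and that $dq\,a=0$ on $L$. Write $\nabla x$ and $\nabla p^T$ for the Jacobian matrices with respect to $(\tau,z)\in\R\times L$, and put
\[
\delta(t)=\det\nabla x(t,0).
\]
For $j=0$ we have $a=0$ and $z=q$, which gives the family and the determinant of \cite{Chen}. The basis $E$ need not be orthonormal there, but a change of basis only multiplies $\delta$ by a nonzero constant and leaves $\nabla p^T[\nabla x]^{-1}$ unchanged.

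\subsection{Sufficient optimality conditions for $s=n$}

\begin{condition}\label{C:1}
$\delta(t)\neq0$ for all $t\in(0,\bar t_f]\setminus\{\bar t_1,\dots,\bar t_k\}$.
\end{condition}

\begin{condition}\label{C:2}
$\delta(\bar t_i-)\,\delta(\bar t_i+)>0$ for $i=1,\dots,k$.
\end{condition}

\begin{lemma}\label{L:inv}
Let Assumptions \ref{A:1}, \ref{A:2} and Conditions \ref{C:1}, \ref{C:2} hold. For each $t\in(0,\bar t_f]$, the map $(\tau,z)\mapsto x(\tau,z)$ is a bi-Lipschitz homeomorphism between neighbourhoods of $(t,0)$ and of $\bar x(t)$. For small $z$, the switching points $x(t_i(z),z)$ form a hypersurface $\Sigma_i$, and the two one-sided velocities $\dot x^\pm$ point strictly to the same side of it.
\end{lemma}

\begin{proof}
Away from the switchings this is the inverse function theorem. Let $\psi(z)=x(t_i(z),z)$. Computed from either slab, $\psi'=\partial_zx^\pm+\dot x^\pm dt_i$, so at $z=0$
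\[
\delta(\bar t_i\pm)=\det[\dot x^\pm,\psi'] .
\]
By Condition~\ref{C:2}, $\psi$ parameterizes a hypersurface and $\dot x^\pm$ point to the same side of it. Apply the inverse function theorem to the two smooth pieces of $x$. The half-neighbourhoods $\tau\le t_i(z)$ and $\tau\ge t_i(z)$ are mapped diffeomorphically onto opposite sides of $\Sigma_i$. The two inverses agree on $\Sigma_i$, and together they form a Lipschitz inverse.
\end{proof}

Since $\delta(\bar t_f)\ne0$, a smooth function $V$ is defined near $\bar x_f$ by $V(x(\tau,z))=S(\tau,z)$ for $(\tau,z)$ near $(\bar t_f,0)$. By the definition of $S$ and Lemma~\ref{L:id},
\begin{equation}\label{E:V}
V(\bar x_f)=\bar J,\qquad \nabla V(x(\tau,z))=p(\tau,z).
\end{equation}

\begin{proposition}\label{P:comp}
Let Assumptions \ref{A:1}, \ref{A:2} and Conditions \ref{C:1}, \ref{C:2} hold. If $\varepsilon$ is small, every $\varepsilon$-close trajectory satisfies
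\[
J\ \ge\ V(x^*(t_f)).
\]
If equality holds and $x^*(t_f)=\bar x_f$, then it is the reference trajectory.
\end{proposition}

\begin{proof}
\emph{The lift.} The map
\[
\Phi(\tau,a,q)=(x(\tau,a,q),\,q)
\]
has an invertible differential at the origin, where $\partial x/\partial(\tau,a)=[w,E]$. So it is a diffeomorphism on an open ball $B$ about the origin, contained in the first slab. Fix $t_*\in(0,\bar t_1)$ with $(t_*,0,0)\in B$. We construct a Lipschitz path $\theta(t)=(\tau(t),a(t),q(t))$ with $x(\theta(t))=x^*(t)$.

For $t\in[t_*,t_f]$, let $\theta(t)$ be the preimage of $x^*(t)$ in $\R\times L$ that lies near $(t,0)$. By compactness, the sizes of the neighbourhoods and the Lipschitz constants in Lemma~\ref{L:inv} can be taken uniform for $t$ in a neighbourhood of $[t_*,\bar t_f]$. Hence, for small $\varepsilon$, this path is well defined, Lipschitz, and within $O(\varepsilon)$ of $(t,0)$.

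For $t\in[0,t_*]$, freeze $q$ at the value $q_*=q(t_*)$ just found, and put
\[
\theta(t)=\Phi^{-1}(x^*(t),q_*).
\]
This is defined for small $\varepsilon$, because the open set $\Phi(B)$ contains the compact set $\bar x([0,t_*])\times\{0\}$. As $\Phi$ is injective on $B$, the two definitions agree at $t_*$, and $\theta(0)=(0,0,q_*)$. Thus $S(\theta(0))=0$ and $S(\theta(t_f))=V(x^*(t_f))$.

\emph{The inequality.} We have $\dot q\,a=0$ almost everywhere, since $q$ is constant before $t_*$ and $(a,q)\in L$ afterwards. So Eq.~(\ref{E:id}) gives $\frac{d}{dt}S(\theta)=p(\theta)\dot x^*$ wherever $\theta$, $x^*$ and $S\circ\theta$ are differentiable, that is, almost everywhere. (If $\theta(t)$ lies between two slabs, compute the derivatives along a sequence of times at which $\theta$ stays in one closed slab.) Therefore
\begin{equation}\label{E:main}
J-V(x^*(t_f))=\int_0^{t_f}\big(\rho^*-p(\theta)\dot x^*\big)\,dt=-\int_0^{t_f}h\big(x(\theta),p(\theta),u^*\big)\,dt\ \ge\ 0,
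\end{equation}
because $h\le H=0$ on the family.

\emph{The case of equality.} Here $u^*(t)$ maximizes $h$ at almost every $t$. Consider such a time $t\ne t_*$ at which $\dot\theta$ exists and $\dot x^*=f(x^*,u^*)$. If $\theta(t)$ lies between two slabs, then $\dot x^*(t)$ is a convex combination of $\dot x^-$ and $\dot x^+$, and so is transverse to $\Sigma_i$ by Lemma~\ref{L:inv}. Times of this kind are isolated, hence countable. At the other times the maximizing control is unique, so $\dot x^*=\partial_\tau x(\theta)$. The map inverted to define $\theta(t)$ has an injective differential, whence $\dot\theta=(1,0,0)$. Finally, $\tau(0)=0$, and $x^*(t_f)=\bar x_f$ means $\theta(t_f)=(\bar t_f,0,0)$. It follows that $t_f=\bar t_f$ and $\theta(t)=(t,0,0)$, so $x^*=\bar x$ and $u^*=\bar u$ almost everywhere.
\end{proof}

If $s=n$, then $\bar x_f$ is isolated in $\mathcal M$, and Proposition~\ref{P:comp} already gives strict strong-local optimality.

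\subsection{Sufficient optimality conditions for $s<n$}

It remains to minimize $V$ on $\mathcal M$. The following condition is void when $s=n$.

\begin{condition}\label{C:3}
For every $y\neq0$ with $\nabla\phi(\bar x_f)\,y=0$,
\[
y^T\Big\{\nabla p^T(\bar t_f,0)\,[\nabla x(\bar t_f,0)]^{-1}-\sum_{i=1}^s\bar\nu_i\nabla^2\phi_i(\bar x_f)\Big\}\,y>0 .
\]
\end{condition}

\begin{theorem}\label{T:main}
Let the reference extremal of Eq.~(\ref{E:sys}) satisfy Assumptions \ref{A:1} and \ref{A:2}. If Conditions \ref{C:1}, \ref{C:2} and \ref{C:3} hold for one value of $j$, then the reference is a strict strong-local optimum.
\end{theorem}

\begin{proof}
By Eqs.~(\ref{E:trans}) and (\ref{E:V}), the function $V-\bar\nu\phi$ has zero gradient at $\bar x_f$, and its Hessian there is the matrix in Condition~\ref{C:3}. It equals $V$ on $\mathcal M$. By Taylor's formula, $V>\bar J$ at all points of $\mathcal M\setminus\{\bar x_f\}$ near $\bar x_f$. For small $\varepsilon$, an $\varepsilon$-close trajectory ending on $\mathcal M$ thus has $J\ge V(x^*(t_f))\ge\bar J$. If $J=\bar J$, then $x^*(t_f)=\bar x_f$ and we are in the case of equality of Proposition~\ref{P:comp}.
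\end{proof}

Theorem~2 of \cite{Chen} is the case of Eq.~(\ref{E:orb}) with $j=0$.

\begin{remark}
The definition of optimality in \cite{Chen} can also be read as requiring only that $t_f$ be near $\bar t_f$ and that $x^*$ stay near the \emph{range} of $\bar x$. For Eq.~(\ref{E:orb}) and an injective $\bar x$ (the projection of the family is treated as injective in \cite{Chen}), this is the same notion. Indeed, such trajectories are equi-Lipschitz. As the neighbourhood shrinks, any uniform limit of them has the form $\bar x\circ\kappa$, with $\kappa$ continuous and $\kappa(0)=0$. The equation $\dot r=v\neq0$ then forces $\dot\kappa=1$.
\end{remark}

\section{Implementation for the variable-mass model}\label{S:impl}

In Eq.~(\ref{E:orb}) the cost is proportional to the loss of mass. The problem is thus of Mayer type, and the familiar homogeneity of such problems in the costate has the following consequence.

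\begin{proposition}\label{P:deg}
For Eq.~(\ref{E:orb}) with $\beta>0$, under Assumptions \ref{A:1} and \ref{A:2}, the determinant $\delta$ with $j=0$ is identically zero.
\end{proposition}

\begin{proof}
The row $c=(0,\dots,0,1/(\beta u_{max}))$ satisfies $cf=-\rho$, so $h=(p+c)f$. Put $\tilde p=\bar p+c$. Then $(\bar x,\lambda\tilde p-c)$ is an extremal for every $\lambda>0$. We have $\tilde p(0)\ne0$ because $H_1(0)\neq0$, and $\tilde p(0)w=H=0$. So we may take $e=\tilde p(0)^T/\|\tilde p(0)\|$ as the first column of $E$. The extremal above then has $a=0$ and $q=(\lambda-1)\|\tilde p(0)\|(1,0,\dots,0)$. Hence $\partial x/\partial q_1\equiv0$ along the reference.
\end{proof}

In particular, the nonzero values reported in \cite[Sect.~5]{Chen} cannot be exact values of the determinant defined in that paper. We have not repeated those computations, and we make no claim about the optimality of the two transfers computed there.

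To correct the test, keep this choice of $E$ and take $j=1$. The zero column $\partial x/\partial q_1$ is then replaced by $\partial x/\partial a_1$. In the numerical procedure of \cite[Sect.~4]{Chen}, only the initial value of that one Jacobi field changes. By Eq.~(\ref{E:init}) it becomes
\[
\frac{\partial x}{\partial a_1}(0)=e,\qquad \frac{\partial p}{\partial a_1}(0)=\frac{\dot{\bar p}(0)\,e}{\|w\|^2}\,w^T .
\]
For the targets used in the examples of \cite{Chen}, Condition~\ref{C:3} can even be omitted.

\begin{corollary}
For Eq.~(\ref{E:orb}), let $\mathcal M$ fix $(r,v)$ and leave $m$ free. If Assumptions \ref{A:1}, \ref{A:2} hold, and Conditions \ref{C:1}, \ref{C:2} hold with $j=1$, then the reference is a strict strong-local optimum.
\end{corollary}

\begin{proof}
Let $\Psi(x)=V(x)+c(x-x_0)$. Since $J=-c(x^*(t_f)-x_0)$, Proposition~\ref{P:comp} says that $\Psi(x^*(t_f))\le0=\Psi(\bar x_f)$. Eq.~(\ref{E:trans}) gives $\bar p_m(\bar t_f)=0$, so $\partial\Psi/\partial m>0$ near $\bar x_f$. A close trajectory ending on $\mathcal M$ therefore has $m^*(t_f)\le\bar m(\bar t_f)$, that is, $J\ge\bar J$. If $J=\bar J$, we are in the case of equality of Proposition~\ref{P:comp}.
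\end{proof}

\section{Examples}\label{S:ex}

The examples serve only to show that Theorem~\ref{T:main} is not vacuous. In both we take $\mathcal M=\{\bar x_f\}$.

\subsection{Case A: a planar system with many burns, $j=0$}

Take $n=2$, $x_0=0$, $f_0=(1,0)^T$, $g=0$ and $G=b(x_1)I_2$, where $b=(2+\cos x_1)/4$. Then $\dot x_1\ge1/4$ and $p_2$ is constant. The Hamiltonian $H=p_1+\max(0,b\|p\|-1)$ is convex in $p$ and strictly increasing in $p_1$. So $H=0$ reads $p_1=-\gamma(x_1,p_2)$, with $\gamma$ convex in $p_2$, and a burn occurs exactly when $b|p_2|>1$. The extremal with $p_2=2$ burns when $\cos x_1>0$, and $\dot H_1=2b'\ne0$ at its switchings.

Let $K(x_1,p_2)=\int_0^{x_1}\gamma(\xi,p_2)\,d\xi$. Since $dx_2/dx_1=\partial\gamma/\partial p_2$, the extremals from the origin satisfy $x_2=\partial K/\partial p_2$. Up to a constant factor, therefore, $\delta=\dot x_1\,\partial^2K/\partial p_2^2$. This second derivative is positive on the first burn, where the curve $H=0$ in the $p$-plane is locally a hyperbola. It is nondecreasing in $x_1$ because $\gamma$ is convex. Hence all hypotheses hold for every $\bar t_f$ that is not a switching time, however many burns precede it.

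\subsection{Case B: a short burn with variable mass, $j=1$}

Let an extremal of Eq.~(\ref{E:orb}) begin with a burn, with $\bar p_r(0)$ and $\bar p_v(0)$ linearly independent, and choose $E$ as in Sect.~\ref{S:impl}. We show that $\delta(t)\ne0$ for small $t>0$.

By Lemma~\ref{L:id}, the function $W(x,q)=S\circ\Phi^{-1}$ satisfies $W_x=p$, $W_q=a$ and $H(x,W_x)=0$. Also $W(x_0,q)=0$. Let $(\tau',a',q')\in\R\times L$ lie in the kernel of $\nabla x(t,0)$, and let $D$ be the derivative in the direction $q'$ at fixed $x$. Along $(\bar x(\cdot),0)$, the function $D^2W$ vanishes at time $0$, and at time $t$ it equals $q'a'=0$. Put $\pi=DW_x$. Applying $D$ once and twice to $H(x,W_x)=0$ gives
\[
\pi\dot{\bar x}=0,\qquad \frac{d}{dt}D^2W=-\pi H_{pp}\pi^T=-\frac{u_{max}\|\pi_v\times\bar p_v\|^2}{\bar m\,\|\bar p_v\|^3}.
\]
So on $[0,t]$ we have $H_{pp}\pi^T=0$, and $\pi_v=\lambda\bar p_v$ for a function $\lambda$. Differentiating $D[H(x,W_x)]=0$ in $x$ now gives $\dot\pi=-\pi\,\partial f/\partial x$, the equation satisfied by $\tilde p$. Thus $\pi_v$ and $\bar p_v$ both solve $\ddot y=yA$, where $A$ is the gravity gradient, and so $\ddot\lambda\bar p_v-2\dot\lambda\bar p_r=0$. Hence $\lambda$ is constant and $\pi_r=\lambda\bar p_r$. Since $\pi\dot{\bar x}=\tilde p\,\dot{\bar x}=0$ and $\dot{\bar m}\ne0$, we get $\pi=\lambda\tilde p$.

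It follows that $q'=\pi(0)E$ is a multiple of $(1,0,\dots,0)$. But $q'_1=0$ on $L$, so $q'=0$. Then $(\tau',a',0)$ lies in the kernel of $d\Phi$ and is zero, as required.

\section{Conclusions}

For a normal extremal satisfying Assumptions \ref{A:1} and \ref{A:2}, the two no-fold conditions and the condition on the target imply strict strong-local optimality with free final time. The proof consists in integrating Eq.~(\ref{E:id}) along a two-stage lift of the competitor. For the variable-mass model the determinant of \cite{Chen} vanishes identically, and the same proof justifies the test obtained by replacing one of its columns. That test has been verified here only for short burns. Whether a given multi-burn transfer passes it has to be decided numerically.

\end{document}
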